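# HOW TO READ A TAIL INDEX PLOT WHEN THE DEPENDENCE IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy tailed data often form a time series whose dependence is unknown and may be of long range. We give a rule for reading the tail index off a logarithmically scaled Hill plot that uses no model for the fluctuations of the plot. Under the second order condition with $\rho<0$, the rule satisfies an oracle inequality for every sufficiently large data set. For every rate of strong mixing, and for every decay rate of the covariances of exceedance indicators, we determine the minimax rate over small neighborhoods of a smooth tail with $\rho<0$. Applied to a quantile version of the Hill plot, the rule attains all these rates at once, provided the dependence dies out at some prescribed speed, however slow. Without such a proviso, the second order condition does not even allow consistent estimation. The index can nevertheless be estimated from every stationary ergodic sequence whose marginal lies in a known class on which the index is weakly lower semicontinuous.

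*AMS subject classifications.* Primary 62G32; secondary 62C20, 62M09.

*Key words and phrases.* Hill plot, threshold selection, long range dependence, strong mixing, minimax rate, ergodic sequence.

## 1. Introduction

Network traffic, asset returns and insurance losses are heavy tailed, and they are recorded in time order. Independence is seldom plausible, and for traffic data even short range dependence is in doubt (Leland et al., 1994). We ask how well the tail can be estimated when little or nothing is known about the dependence.

Let $(X_i)_{i\in\mathbb Z}$ be a stationary sequence of positive random variables with marginal distribution $F$, and put $U(t):=F^{\leftarrow}(1-1/t)$. We say that $F$ has index $\gamma=\gamma(F)>0$ if

$$\lim_{t\to\infty}U(tx)/U(t)=x^\gamma,\qquad x>0. \tag{1.1}$$

In terms of the order statistics $X_{(1)}\ge\dots\ge X_{(n)}$ of $X_1,\dots,X_n$, the Hill estimator and its quantile version (Bacro and Brito, 1995) are

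$$H_{k,n}:=\frac1k\sum_{i=1}^k\log\frac{X_{(i)}}{X_{(k+1)}},\qquad Q_{k,n}:=\frac1{\log 2}\log\frac{X_{(k)}}{X_{(2k)}}. \tag{1.2}$$

The altHill plot of Resnick and Stărică (1997) displays $H_{k,n}$ against $\log k$. For iid data satisfying a second order condition, Drees, de Haan and Resnick (2000) proved that it spends a larger share of its time near $\gamma$ than the plot against $k$. They also suggested basing an estimator on the time spent in a strip.

The other relevant results fall into three groups.

(i) For iid data, the minimax rates are due to Hall and Welsh (1984) and Drees (1998).

(ii) For iid data, $k$ can be chosen from the sample. Drees and Kaufmann (1998) do this under a second order condition. When only a polynomial upper bound of unknown order is assumed for the bias, adaptation costs a power of $\log\log n$ (Carpentier and Kim, 2015; Boucheron and Thomas, 2015). See also Lederer, Sabourin and Taheri (2025) and the survey of Belzile and Davison (2026).

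(iii) For deterministic $k$, asymptotic normality holds under mixing conditions combined with restrictions on the clustering of extremes (Hsing, 1991; Drees, 2000), and in particular long memory models (Kulik and Soulier, 2011).

The rules in (ii) rely on the fluctuations of the plot being of order $k^{-1/2}$. Under unknown dependence, not even their order is known. We are not aware of published work that gives the minimax rate for a general rate of dependence, or a rule that adapts to it.

Our rule calibrates the plot by its trend. On the logarithmic axis, a second order bias with $\rho<0$ shrinks geometrically from right to left. We estimate this trend at the right end, subtract it, and surround the corrected plot by a band whose width is a small multiple of the trend. The estimate is the level of a horizontal line which, drawn from the right, stays in the band longest.

Theorem 1 bounds the error of this rule with no probabilistic assumption. Theorem 2, the main result, finds the local minimax rate for every rate of dependence when $\rho<0$. It also shows that the rule, applied to $Q_{k,n}$, attains that rate as soon as some minimal decay of the dependence is granted. By Theorem 3, weakening the second order condition to an upper bound on the bias costs a power of $n$ under unknown long memory. Theorem 4 treats sequences that are merely ergodic, where an asymmetry appears. The index can always be estimated if $s\mapsto\log U(e^s)$ is known to be convex, but not if this function is known to be concave.

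Several ingredients are borrowed. The correction for the trend is a generalized jackknife (Gomes, Martins and Neves, 2000). Intersecting intervals is the form of Lepski's method due to Goldenshluger and Nemirovski (1997), there run in the opposite direction with known standard errors. Measuring the error by increments is the quasi-optimality principle (see Bauer and Reiß, 2008), and our use of a lower bound on the bias resembles the self-similarity condition of Giné and Nickl (2010). Theorem 3 is an analogue of a result of Liu and Gao (2019) on density estimation under contamination. The moment bounds under mixing, and the use of long runs to show their sharpness, go back to Doukhan, Massart and Rio (1994); see Rio (2017). Theorem 4 uses a stagewise construction in the tradition of Ornstein and Weiss (1990) and Adams and Nobel (1998). For semicontinuity in inference from iid data, see Donoho (1988).

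## 2. Results

The second order condition states that

$$\lim_{t\to\infty}\frac{\log U(tx)-\log U(t)-\gamma\log x}{A(t)}=\frac{x^\rho-1}{\rho},\qquad x>0, \tag{2.1}$$

for a function $A$ of ultimately constant sign. We use it only with $\rho<0$. The function $|A|$ is then regularly varying with index $\rho$, and the convergence is locally uniform in $x$ (de Haan and Ferreira, 2006, Appendix B.2).

We inspect the plot at equidistant points of the logarithmic axis, numbered from right to left:

$$J:=\lfloor\log_2n\rfloor,\qquad k_j:=2^{J-j},\qquad t_j:=n/k_j\in[2^j,2^{j+1}),\qquad 1\le j\le J.$$

Let $h_j$ denote either $H_{k_j,n}$ or $Q_{k_j,n}$. Define the trend $b_j$ and the noise $N_j$ by

$$h_j=\gamma+b_j+N_j,\qquad b_j:=c_\rho A(t_j), \tag{2.2}$$

where $c_\rho=1/(1-\rho)$ for $H$ and $c_\rho=(2^{|\rho|}-1)/(|\rho|\log2)\ge1$ for $Q$.

Fix $\epsilon\in(0,1)$ and integers $w=w_n\to\infty$ with $w_n=o(\log n)$, and put $\eta:=\epsilon/4$. The rule has three steps.

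1. Let $\hat q$ be the point of $[0,\eta^{1/w}]$ nearest to $(h_{w+1}-h_{w+2})/(h_w-h_{w+1})$, with $\hat q:=0$ if the denominator vanishes. Let $\hat m$ be the least positive integer such that $\lambda:=\hat q^{\hat m}\le\eta$. Then $\hat m\le w$.

2. For $3w\le j\le J$ put
$$\hat b_j:=\frac{\lambda}{1-\lambda}(h_{j-\hat m}-h_j),\qquad I_j:=\big[h_j-\hat b_j-\eta|\hat b_j|,\ h_j-\hat b_j+\eta|\hat b_j|\big].$$

3. With $\Pi_j$ the nearest point projection onto $I_j$, set
$$\hat\gamma_n:=\Pi_{3w}\circ\Pi_{3w+1}\circ\dots\circ\Pi_J(h_J).$$

If two intervals meet, projecting a point of one onto the other gives a point of both. Hence $\hat\gamma_n\in I_{3w}\cap\dots\cap I_j$ whenever this intersection is nonempty. In this sense $\hat\gamma_n$ maximizes the uninterrupted time spent in the band.

**Theorem 1.** *Let $F$ satisfy (2.1) with $\rho<0$. There are $\kappa>0$, depending only on $\epsilon$ and $\rho$, and $n_0$, depending only on $\epsilon$, $A$ and $(w_n)$, such that for $n\ge n_0$ and all positive numbers $X_1,\dots,X_n$,*

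$$|\hat\gamma_n-\gamma|\le\min_{3w\le j\le J}\Big\{\epsilon|b_j|+(1+\epsilon)\max_{w\le i\le j}\big(|N_i|-\kappa|b_i|\big)_+\Big\}. \tag{2.3}$$

**Corollary 1.** *In the setting of Theorem 1, let the data have any joint law, and put $s_j:=\max_{w\le i\le j}(EN_i^2)^{1/2}$. If $n$ is large and $s_{3w}\le|b_{3w}|$, then*

$$E|\hat\gamma_n-\gamma|\le C(\epsilon,\rho)\min_{3w\le j\le J}(|b_j|+s_j).$$

DISCUSSION:

(1) The $j$th term of (2.3) does not involve the plot to the left of $k_j$. That part may be erratic, or flat at a wrong level, and the rule need not be told where it begins.

(2) The noise enters with a constant arbitrarily close to 1, and the trend with an arbitrarily small constant. The price of a small $\epsilon$ is a small $\kappa$ and a large $n_0$.

We now quantify dependence. An *envelope* is a nonincreasing sequence $\alpha=(\alpha_m)_{m\ge0}$ with $\alpha_0=1$ and $\alpha_m\to0$. Let $\mathcal C(\alpha)$ be the class of stationary sequences with

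$$\sup_{x,y}\big|\operatorname{Cov}(1_{\{X_0>x\}},1_{\{X_m>y\}})\big|\le\alpha_m,\qquad m\ge1.$$

It contains, for example, all positive functions of a stationary Gaussian sequence whose correlations are bounded in modulus by $\alpha$. Let $\mathcal M(\alpha)\subset\mathcal C(\alpha)$ consist of the sequences whose strong mixing coefficients are bounded by $\alpha$.

Let $A$ be a continuous function on $[1,\infty)$ such that $|A|\le1/8$ and $|A|$ is strictly decreasing and regularly varying with index $\rho<0$. Up to asymptotic equivalence, the function in (2.1) is always of this kind. For $0<\tau\le1$, let $\mathcal F(A,\tau)$ be the set of distributions with

$$\log U(t)=\int_1^t\big(\gamma+A(s)(1+\varphi(s))\big)\frac{ds}s,\qquad \tfrac12\le\gamma\le2,\quad|\varphi|\le\tau,\quad\lim_{s\to\infty}\varphi(s)=0.$$

All of them satisfy (2.1). To define the rate, put

$$V(L,p):=\int_0^L\min(\alpha_{\lfloor x\rfloor},p)\,dx,$$

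and let $T_n$ be the solution $t$ of

$$V\big(\ell_n(t),1/t\big)=\frac{nA(t)^2}{t^2},\qquad \ell_n(t):=\begin{cases}n&\text{for }\mathcal C(\alpha),\\ n|A(t)|/t&\text{for }\mathcal M(\alpha).\end{cases} \tag{2.4}$$

We show in Section 3 that for large $n$ there is exactly one solution. Set $\psi_n:=|A(T_n)|$.

**Theorem 2.** *Let $\alpha$ be any envelope, let $\mathcal D$ be $\mathcal C(\alpha)$ or $\mathcal M(\alpha)$, and let $\psi_n$ be the corresponding rate. The suprema below are over the sequences in $\mathcal D$ with marginal in $\mathcal F(A,\tau)$.*

*(i) For each $\tau\in(0,1]$ there is $c>0$ such that, for large $n$, every estimator $\gamma_n^*$ satisfies*

$$\sup P\{|\gamma_n^*-\gamma|\ge c\psi_n\}\ge1/4.$$

*For $\mathcal M(\alpha)$ this remains true if $\alpha$ is required to bound the $\beta$-mixing coefficients.*

*(ii) Let $\hat\gamma_n$ be read from the plot of $Q_{k,n}$, and suppose that*

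$$w_n=o\big(\log(1/\bar\alpha_n)\big),\qquad\bar\alpha_n:=\frac1n\sum_{m=0}^{n-1}\alpha_m. \tag{2.5}$$

*There are $\tau_0=\tau_0(\epsilon,\rho)>0$ and $C<\infty$ such that, for $\tau\le\tau_0$ and all $x>0$,*

$$\limsup_{n\to\infty}\ \sup P\{|\hat\gamma_n-\gamma|>x\psi_n\}\le C/x.$$

*The same holds, with $C$ depending on $F$, if $\mathcal F(A,\tau)$ is replaced by any single $F$ satisfying (2.1) with this $A$.*

DISCUSSION:

(1) The rule does not know $A$, $\rho$, $\alpha$ or the type of class. Given any envelope $\alpha^*$, one sequence $(w_n)$ satisfies (2.5) for all $\alpha=O(\alpha^*)$. For instance, $w_n=\lceil(\log\log n)^{1/2}\rceil$ serves every envelope that is $O((\log m)^{-c})$ for some $c>0$.

(2) If $|A(t)|\asymp t^{-r}$, then $\psi_n$ has the following orders.

| $\alpha_m$ | $\mathcal C(\alpha)$ | $\mathcal M(\alpha)$ |
|---|---|---|
| eventually $0$ | $n^{-r/(2r+1)}$ | the same |
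| $e^{-dm}$ | $(\log n/n)^{r/(2r+1)}$ | the same |
| $(m+1)^{-d}$, $d>1$ | $n^{-r/(2r+1+1/d)}$ | the same |
| $(m+1)^{-1}$ | $(\log n/n)^{r/(2r+2)}$ | the same |
| $(m+1)^{-d}$, $0<d<1$ | $n^{-dr/(2r+2)}$ | $n^{-dr/((1+d)(1+r))}$ |

Thus, when the clustering of extremes is not restricted, even geometric mixing does not preserve the iid rate.

(3) Adaptation costs nothing in the rate. This does not contradict Carpentier and Kim (2015), because $\mathcal F(A,\tau)$ bounds the bias from below as well as from above.

For iid data, giving up that lower bound costs only a power of $\log\log n$. Under unknown long memory the loss is much larger. Let $\mathcal H(r)$ be the set of distributions with $\log U(t)=\int_1^t(\gamma+a(s))\,ds/s$, where $1/2\le\gamma\le2$ and $|a(s)|\le s^{-r}/8$.

**Theorem 3.** *Let $r>0$ and $\alpha_m=(m+1)^{-d}$ with $0<d<1$. For every $n$ and every estimator $\gamma_n^*$, the inequality*

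$$P\big\{|\gamma_n^*-\gamma|\ge n^{-dr/(2r+2)}/16\big\}\ge1/5$$

*holds either for some iid sequence with marginal in $\mathcal H(r)$, or for some sequence in $\mathcal C(\alpha)$ with marginal $U(t)=t^\gamma$.*

Taken separately, the two models allow the rates $n^{-r/(2r+1)}$ and $n^{-d/2}$, the latter by means of the sample median. Both are faster than the rate in Theorem 3 by a power of $n$.

It remains to ask what can be done when no envelope is prescribed. For $F$ with index $\gamma$, and for $0<\gamma'<\gamma$ and $u\ge1$, let $F^{[u]}$ be the distribution whose density with respect to $F$ is proportional to $\min\{1,(u/x)^{1/\gamma'-1/\gamma}\}$. By Karamata's theorem it has index $\gamma'$.

**Theorem 4.** *(i) Let $\mathcal F$ be a class of distributions satisfying (1.1) on which $\gamma(\cdot)$ is lower semicontinuous for weak convergence. There is an estimator that converges to $\gamma$ almost surely for every stationary ergodic sequence with marginal in $\mathcal F$.*

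*(ii) Let $F$ satisfy (1.1), and let $0<\gamma'<\gamma$. Suppose that $\gamma_n^*\to\gamma'$ in probability for every finitely dependent stationary sequence whose marginal is one of the $F^{[u]}$. Then there are a stationary $\beta$-mixing sequence with marginal $F$ and integers $n_j\to\infty$ for which $\gamma^*_{n_j}\to\gamma'$ almost surely.*

**Corollary 2.** *Let $\omega\ge0$ be nonincreasing, and let $\mathcal F_\omega$ consist of the distributions satisfying (1.1) and*

$$U(tx)/U(t)\le x^{\gamma+\omega(t)},\qquad t>1,\ x\ge1.$$

*An estimator that is consistent for all stationary ergodic sequences with marginal in $\mathcal F_\omega$ exists if and only if $\omega(t)\to0$. This holds for both weak and strong consistency.*

DISCUSSION:

(1) The class $\mathcal F_\omega$ puts no limit on how slowly the local index approaches $\gamma$ from below. With $\omega\equiv0$ it contains every $F$ satisfying (1.1) for which $\log U(e^s)$ is convex in $s$. On the other hand, if $F$ is Pareto, then $\log X$ has a log-concave density under $F$ and under each $F^{[u]}$, so that $\log U(e^s)$ is concave. By Theorem 4(ii), the concave class admits no consistent estimator.

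(2) For Pareto $F$, all the $F^{[u]}$ have exact Pareto tails. Adding 1 to the observations gives marginals that satisfy (2.1) with $\rho<0$. Hence no estimator is consistent for all $\beta$-mixing sequences with such marginals, and the last assertion of Theorem 2(ii) needs some restriction like (2.5).

(3) The median height of the altHill plot is consistent for finitely dependent sequences, because $H_{\lceil n^\theta\rceil,n}$ is consistent for each $\theta\in(0,1)$ (Hsing, 1991). Along a subsequence it can therefore converge to any $\gamma'\in(0,\gamma)$, even for $\beta$-mixing data with an exact Pareto marginal.

## 3. Proofs

*Proof of Theorem 1.* Put $q:=2^\rho$. Since $t_{i+1}=2t_i$ and $w\to\infty$, we have $b_{i+1}/b_i\to q$ uniformly in $i\ge w$. Fix $j\in[3w,J]$ and let $D$ be the maximum in (2.3). For $w\le i\le j$ we can write

$$h_i=\gamma+\beta_i+e_i,\qquad|\beta_i-b_i|\le\kappa|b_i|,\qquad|e_i|\le D.$$

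Note that $2\lambda/(1-\lambda)\le3\eta$.

Suppose first that $D\le\kappa|b_w|$. In this paragraph, $o(1)$ denotes terms that are small, uniformly in the data and in $i$ and $j$, when $\kappa$ is small and $n$ is large. For $l=0,1,2$ we have $(h_{w+l}-\gamma)/b_w=q^l+o(1)$. Since $\eta^{1/w}\to1$, it follows that $\hat q=q+o(1)$. Thus $\hat m$ is bounded in terms of $\eta$ and $q$, and $\lambda=q^{\hat m}(1+o(1))$. For $3w\le i\le j$ we also have $\beta_{i-\hat m}=q^{-\hat m}b_i(1+o(1))$, whence

$$\tilde\beta_i:=\frac\lambda{1-\lambda}(\beta_{i-\hat m}-\beta_i)=b_i(1+o(1)).$$

We can therefore fix $\kappa=\kappa(\epsilon,\rho)$ so that, for large $n$,

$$|\tilde\beta_i-\beta_i|\le\eta|\tilde\beta_i|,\qquad|\tilde\beta_i|\le2|b_i|.$$

Moreover, $|\hat b_i-\tilde\beta_i|\le3\eta D$. So the center of $I_i$ is within $\eta|\tilde\beta_i|+(1+3\eta)D$ of $\gamma$, and its half length is within $3\eta^2D$ of $\eta|\tilde\beta_i|$. Consequently

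$$\operatorname{dist}(\gamma,I_i)\le(1+\epsilon)D,\qquad\sup_{x\in I_i}|x-\gamma|\le\epsilon|b_i|+(1+\epsilon)D. \tag{3.1}$$

Projection onto an interval satisfies

$$|\Pi_i(x)-\gamma|\le\max\{|x-\gamma|,\operatorname{dist}(\gamma,I_i)\}.$$

The point $\Pi_j\circ\dots\circ\Pi_J(h_J)$ lies in $I_j$. Applying $\Pi_{j-1},\dots,\Pi_{3w}$ to it and using (3.1), we obtain $|\hat\gamma_n-\gamma|\le\epsilon|b_j|+(1+\epsilon)D$.

Now suppose that $D>\kappa|b_w|$, with $\kappa$ as just fixed. Since $\max_{i\ge2w}|b_i|/|b_w|\to0$ as $n\to\infty$, we have $|h_i-\gamma|\le(1+o(1))D$ for $2w\le i\le3w$. Because $\hat m\le w$, every point of $I_{3w}$ is then within

$$\big(1+3\eta(1+\eta)\big)(1+o(1))D$$

of $\gamma$. For large $n$ this is at most $(1+\epsilon)D$, and $\hat\gamma_n\in I_{3w}$. □

*Proof of Corollary 1.* For large $n$, all ratios $b_{i+1}/b_i$ with $i\ge w$ lie in $[q/2,(1+q)/2]$. Let $j\ge3w$ be the largest index with $s_j\le|b_j|$. From (2.3) and $(x-c)_+\le x^2/(4c)$,

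$$E|\hat\gamma_n-\gamma|\le|b_j|+2\sum_{i=w}^j\frac{b_j^2}{4\kappa|b_i|}\le C|b_j|.$$

If $3w\le i\le j$, then $|b_i|\ge|b_j|$. If $i>j$, then $s_i\ge s_{j+1}>|b_{j+1}|\ge q|b_j|/2$. Thus the minimum in the corollary is at least $q|b_j|/2$. □

*Proof of Theorem 2.* Consider the quotient of the left side of (2.4) by the right side. It is the average of $\min(t\alpha_{\lfloor x\rfloor},1)$ over $0\le x\le\ell_n(t)$, multiplied by $t/A(t)^2$ for $\mathcal C(\alpha)$ and by $1/|A(t)|$ for $\mathcal M(\alpha)$. It is therefore continuous and strictly increasing in $t$. It tends to $\infty$ as $t\to\infty$, and for fixed $t$ it tends to $0$ as $n\to\infty$. Hence $T_n$ is well defined for large $n$, with $T_n\to\infty$ and $\psi_n\to0$.

Put $p_n:=1/T_n$, $L_n:=\ell_n(T_n)$ and $L^*:=\lceil L_n\rceil\le n$. We have $L_n\ge1$, since otherwise the quotient at $T_n$ would exceed 1. Thus

$$V(L_n,p_n)=n\psi_n^2p_n^2\ge p_n,\qquad V(L_n,p)\le V(L^*,p)\le2V(L_n,p). \tag{3.2}$$

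In particular $T_n\le n\psi_n^2<n$. We shall also use that $V(L,p)$ is nondecreasing in $p$, while $V(L,p)/p$ is nonincreasing.

*Part (i).* Write $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that $d_H^2$ is at most the Kullback–Leibler divergence, is subadditive over products, and does not increase under Markov kernels. Also, $d_H$ dominates the total variation distance.

*Step 1: two marginals.* Fix $M\ge4096$ with $M^\rho<1/128$, and put

$$t:=MT_n,\qquad p:=1/t,\qquad\delta:=|A(t)|\sim M^\rho\psi_n.$$

Take $n$ so large that $\delta\le\psi_n/128$ and $M\psi_n\le1$. Let $F_0\in\mathcal F(A,\tau)$ correspond to $\gamma=1$ and $\varphi=0$. Let $F_1\in\mathcal F(A,\tau)$ correspond to

$$\gamma=1-\tau A(t),\qquad\varphi(s)=\tau\frac{A(t)}{A(s)}1_{\{s\le t\}}.$$

The indices differ by $\tau\delta$, and the two functions $U$ agree on $[1,t]$. Hence $F_\iota=(1-p)R+pG_\iota$ for $\iota=0,1$, where $R$ is common and $G_\iota$ is the conditional law above $U(t)$.

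Under $G_\iota$, the variable $\log(X/U(t))$ is distributed as $\int_0^\xi f(y)\,dy$, with $\xi$ standard exponential and $|f-1|\le2\delta\le1/4$. Its divergence from the standard exponential law is

$$E\big[f(\xi)-1-\log f(\xi)\big]\le4\delta^2.$$

By the triangle inequality, $d_H(G_0,G_1)\le4\delta$.

Let $g_\iota$ be the density of $G_\iota$, and let $v\le4\delta$ be the total variation distance between $G_0$ and $G_1$. Let $G$ have density $g:=\min(g_0,g_1)/(1-v)$. For $8\delta\le c\le1$, the function $(g_\iota-(1-c)g)/c$ is at least $g_\iota/2$ and integrates to 1. It is thus the density of a law $S_\iota^c$. The densities of $S_0^c$ and $S_1^c$ differ by $(g_0-g_1)/c$, so

$$G_\iota=(1-c)G+cS^c_\iota,\qquad d_H^2(S_0^c,S_1^c)\le\frac2{c^2}d_H^2(G_0,G_1)\le\frac{32\delta^2}{c^2}. \tag{3.3}$$

*Step 2: parameters.* We shall place the whole difference between $F_0$ and $F_1$ in bursts of various lengths, each carrying a single random value. Put $V:=V(L^*,p)$ and $K:=\lceil n\psi_np_n\rceil\le2n\psi_np_n$. By (3.2) and $p_n=Mp$,

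$$Mn\psi_n^2p^2\le V\le2n\psi_n^2p_n^2\le\min(2K^2/n,\ 2pK). \tag{3.4}$$

Let $\alpha'_m:=\min(\alpha_m,p)$ for $m<L^*$ and $\alpha'_m:=0$ otherwise. The differences $\Delta_L:=\alpha'_{L-1}-\alpha'_L$, $L\ge1$, satisfy

$$\sum_L\Delta_L=p,\qquad\sum_LL\Delta_L=V,\qquad\sum_{L>m}\Delta_L\le\alpha_m.$$

From now on, $L$ ranges only over the integers in $[V/(2p),L^*]$ with $\Delta_L>0$. The omitted integers contribute at most $V/2$ to the second sum, so $W:=\sum_LL\Delta_L\in[V/2,V]$. Define

$$\lambda_L:=\frac{L\Delta_L}W,\qquad a_L:=\min(1,K/L),\qquad\nu_L:=\frac{\Delta_L}{2La_L^2}.$$

By (3.4), $V/(2p)\le La_L\le K$. Also $\nu_L\le1$: this is clear for $L\le K$, and $\nu_L\le V/(2K^2)\le1/n$ for $L>K$.

For each $s\in\mathbb Z$ and each $L$, declare the burst $\{s,\dots,s+L-1\}$ active with probability $\nu_L$. At each of its time points, an active burst makes an *offer* if a coin with success probability $a_L$ succeeds. All these choices are independent. The mean number of offers at a given time from bursts of length $L$ is

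$$\mu_L=L\nu_La_L=\frac{\lambda_LW}{2La_L}\le\lambda_Lp.$$

Let $\pi_L$ be the probability that there is exactly one offer at that time and that it comes from a burst of length $L$. Since $\sum_L\mu_L\le p\le1/2$, we have $\mu_L/2\le\pi_L\le\mu_L$. Hence $c_L:=\pi_L/(p\lambda_L)$ satisfies

$$1\ge c_L\ge\frac W{4pLa_L}\ge\frac V{8pK}\ge\frac{\psi_n}{16}\ge8\delta. \tag{3.5}$$

*Step 3: two sequences.* Under hypothesis $\iota$, give each active burst of length $L$ an independent value with law $S_\iota^{c_L}$. If there is exactly one offer at time $i$, let $X_i$ be the value of the burst that makes it. Otherwise draw $X_i$ independently from

$$\frac{(1-p)R+p\sum_L\lambda_L(1-c_L)G}{1-\sum_L\pi_L},$$

a probability law that does not depend on $\iota$. The sequence is stationary and finitely dependent. By (3.3), its marginal is $F_\iota$.

Let $Z_{s,L}$ be the value of the burst $(s,L)$ if it is active, and $0$ otherwise. Fix $m\ge1$, and let $\mathcal Z$ collect the $Z_{s,L}$ of the bursts that contain both $0$ and $m$. Given $\mathcal Z$, the variables $X_0$ and $X_m$ are independent. Changing one $Z_{s,L}$ changes $P(X_0>x\mid\mathcal Z)$ by at most $a_L$, and an independent copy of $Z_{s,L}$ differs from it with probability at most $2\nu_L$. The Efron–Stein inequality gives

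$$\operatorname{Var}P(X_0>x\mid\mathcal Z)\le\sum_{L>m}(L-m)\nu_La_L^2\le\alpha_m/2.$$

The same bound holds for $X_m$. By the Cauchy–Schwarz inequality, the sequence belongs to $\mathcal C(\alpha)$.

In the case of $\mathcal M(\alpha)$ we have $L^*=K$, so every $a_L$ equals 1. Deactivate all bursts starting at or before time $0$. This produces a modification of $(X_i)_{i\ge m}$ that is independent of $(X_i)_{i\le0}$. It differs from the original with probability at most $\sum_{L>m}(L-m)\nu_L\le\alpha_m/2$. Thus the $m$th $\beta$-mixing coefficient, and with it the strong mixing coefficient, is at most $\alpha_m$.

*Step 4: comparison.* The sample is obtained from the $Z_{s,L}$ through a kernel that does not depend on $\iota$, and it involves at most $2n$ bursts of each length. Let $P_0$ and $P_1$ be its two laws. By (3.3)–(3.5),

$$d_H^2(P_0,P_1)\le\sum_L2n\nu_L\frac{32\delta^2}{c_L^2}\le\frac{512\,n\delta^2p^2}{W^2}\sum_LL\Delta_L\le\frac{1024\,n\delta^2p^2}V\le\frac{1024}M\le\frac14.$$

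The total variation distance is therefore at most $1/2$. Under one of the two hypotheses, any estimator errs by at least $\tau\delta/2$ with probability at least $1/4$. Since $\delta\sim M^\rho\psi_n$, this proves (i).

*Part (ii).* Let $F_n$ be the empirical distribution, let $B$ be a half line $(y,\infty)$ or $[y,\infty)$, and now put $p:=F(B)$. We first show that

$$E|F_n(B)-p|\le C\psi_n\big(p_n\max(p,p_n)\big)^{1/2}. \tag{3.6}$$

The number of visits to $B$ among $l$ consecutive observations has variance at most $2lV(l,p)$. By (3.2),

$$V(L^*,p)\le2n\psi_n^2p_n\max(p,p_n).$$

For $\mathcal C(\alpha)$ we have $L^*=n$, and (3.6) follows.

For $\mathcal M(\alpha)$, equation (2.4) says that $\min(T_n\alpha_{\lfloor x\rfloor},1)$ has average $\psi_n<1$ over $[0,L_n]$. By monotonicity, $\alpha_{L^*}\le\psi_np_n$. Divide $\{1,\dots,n\}$ into consecutive blocks of length $L^*$, the last possibly shorter. Let $Y_i$ be the centered number of visits to $B$ in block $i$, and put

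$$Y_i':=E\big(Y_i\mid X_s,\ s\le(i-2)L^*\big).$$

Strong mixing gives $\sum_iE|Y_i'|\le2n\alpha_{L^*}$. The differences $Y_i-Y_i'$ have variance at most $\operatorname{Var}Y_i$, and they are orthogonal along even $i$ and along odd $i$. Hence

$$E|F_n(B)-p|\le2\alpha_{L^*}+2\big(2V(L^*,p)/n\big)^{1/2},$$

which again yields (3.6).

Next, let $t=n/k\in[2,T_n]$ and $0<z\le1/2$. For $B=(U(t/(1-z)),\infty)$ we have $p\le(1-z)/t$, and $X_{(k)}\in B$ implies $F_n(B)-p\ge z/t$. For $B=[U(t/(1+z)),\infty)$ we have $p\ge(1+z)/t$, and $X_{(k)}\notin B$ implies $p-F_n(B)\ge pz/(1+z)$. By (3.6) and Markov's inequality, the event

$$U\big(t/(1+z)\big)\le X_{(k)}\le U\big(t/(1-z)\big) \tag{3.7}$$

fails with probability at most $C(t/T_n)^{1/2}\psi_n/z$.

At $t=2^{3w+1}$, the quotient of the two sides of (2.4) is at most $t^2\bar\alpha_n/A(t)^2$, which tends to $0$ by (2.5). So $2^{3w+1}\le T_n<n$ for large $n$. The largest $j$ with $t_j\le T_n$ then satisfies $3w\le j<J$ and $t_j>T_n/2$, and therefore $|b_j|\le C\psi_n$. Summing a geometric series shows that (3.7) holds for all of $k_{w-1},\dots,k_j$ outside an event of probability $C\psi_n/z$.

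For large $t$ and all $y\in[1/3,2]$,

$$\Big|\log\frac{U(ty)}{U(t)}-\gamma\log y-A(t)\frac{y^\rho-1}\rho\Big|\le\frac\kappa3|A(t)|. \tag{3.8}$$

For a single $F$ this is the local uniformity in (2.1). On $\mathcal F(A,\tau)$ the left side is uniformly at most $(3^{|\rho|}\tau\log3+o(1))|A(t)|$, so (3.8) holds once $\tau\le\tau_0(\epsilon,\rho)$.

Apply (3.8), with $t=t_i$, to the bounds (3.7) for $k_i$ and for $2k_i=k_{i-1}$. Since $c_\rho\ge1$ and $2/\log2<3$, we get

$$|N_i|\le\kappa|b_i|+Cz,\qquad w\le i\le j.$$

Theorem 1 now gives $|\hat\gamma_n-\gamma|\le C(\psi_n+z)$ outside an event of probability $C\psi_n/z$. Taking $z$ to be a constant multiple of $\psi_n$ completes the proof. □

*Proof of Theorem 3.* Put $t:=n^{d/(2r+2)}$ and $\delta:=t^{-r}/8$. Let $F$ be the Pareto law with $U(s)=s$. Let $G$ have $U(s)=s$ for $s\le t$ and $U(s)=t(s/t)^{1-\delta}$ for $s>t$. Then $G\in\mathcal H(r)$, with index $1-\delta$.

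The density $dG/dF$ equals 1 below $t$ and is at most $1/(1-\delta)$ above $t$. Therefore $G':=2F-G$ is a probability law, and both $G$ and $G'$ are within $\delta/t$ of $F$ in total variation.

Partition $\mathbb Z$ into blocks of length $2n$ with a uniformly distributed phase. For each block, choose $G$ or $G'$ by a fair coin and fill the block with independent draws from the chosen law. This sequence is stationary with marginal $F$. Its indicator covariances vanish at lags $m\ge2n$, and at smaller positive lags they are at most $(\delta/t)^2=n^{-d}/64$ in modulus. So it belongs to $\mathcal C(\alpha)$.

With probability at least $1/4$, the times $1,\dots,n$ lie in one block of type $G$. The law $P$ of the sample thus satisfies $P\ge G^{\otimes n}/4$. If

$$G^{\otimes n}\{|\gamma_n^*-(1-\delta)|\ge\delta/2\}<1/5,$$

it follows that $P\{|\gamma_n^*-1|\ge\delta/2\}\ge\frac14\cdot\frac45=\frac15$. □

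*Proof of Theorem 4.* (i) We use the mean height of the altHill plot to the right of $k$. Put $l:=\lceil n/2\rceil$ and $M_k:=k^{-1}\sum_{i\le k}\log X_{(i)}$. Since $M_i-M_{i+1}=H_{i,n}/(i+1)$, we may define, for $3\le m\le n$,

$$S_{m,n}:=\max_{1\le k\le n/m}\frac1{\log(n/k)}\sum_{i=k}^{l-1}\frac{H_{i,n}}{i+1}=\max_{1\le k\le n/m}\frac{M_k-M_l}{\log(n/k)}.$$

We claim that for every ergodic sequence satisfying (1.1), almost surely,

$$\lim_{m\to\infty}\sup_{n\ge m}S_{m,n}\le\gamma,\qquad\liminf_{n\to\infty}S_{m,n}\ge\gamma\quad\text{for each }m. \tag{3.9}$$

Let $g>\gamma$. Then $EX_1^{1/g}<\infty$, so $Y:=\sup_nn^{-1}\sum_{i=1}^nX_i^{1/g}$ is finite by the ergodic theorem. Jensen's inequality gives $M_k\le g\log(Yn/k)$ for all $n$ and $k$. Moreover, $M_l\ge\log X_{(l)}$, which is bounded below in $n$ by the ergodic theorem. Thus $Y':=\sup_n|M_l|<\infty$, and

$$\sup_{n\ge m}S_{m,n}\le g+\frac{g|\log Y|+Y'}{\log m}.$$

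This proves the first claim. For an integer $t\ge m$ and $k=\lfloor n/t\rfloor$, the ergodic theorem gives $X_{(k)}\ge U(t/2)$ eventually. Hence

$$\liminf_{n\to\infty}S_{m,n}\ge\frac{\log U(t/2)-Y'}{\log t},$$

and the right side tends to $\gamma$ as $t\to\infty$. So (3.9) holds.

Let $\Lambda$ be the Lévy metric, and for any distribution $G$ put

$$\Gamma_m(G):=\inf_{F'\in\mathcal F}\{\gamma(F')+m\Lambda(F',G)\}.$$

Each $\Gamma_m$ is Lipschitz. For $F\in\mathcal F$ we have $\Gamma_m(F)\le\gamma(F)$, and lower semicontinuity gives $\Gamma_m(F)\uparrow\gamma(F)$. Define

$$\tilde\gamma_n:=\max_{3\le m\le n}\min\{\Gamma_m(F_n),S_{m,n}\}.$$

Almost surely $\Gamma_m(F_n)\to\Gamma_m(F)$ for each $m$. The second claim in (3.9) then gives $\liminf\tilde\gamma_n\ge\Gamma_m(F)$ for every $m$, and hence $\liminf\tilde\gamma_n\ge\gamma$.

For fixed $m_0$, bound the terms with $m\le m_0$ by $\Gamma_m(F_n)$ and the remaining terms by $S_{m_0,n}$. This gives

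$$\limsup_{n\to\infty}\tilde\gamma_n\le\max\Big\{\gamma,\ \sup_{n\ge m_0}S_{m_0,n}\Big\}.$$

Let $m_0\to\infty$ and use the first claim in (3.9).

(ii) Put $z(u):=\int\min\{1,(u/x)^{1/\gamma'-1/\gamma}\}\,dF(x)$. Choose $u_j\uparrow\infty$ with $z(u_j)\ge1-2^{-j}$, and write $G_j:=F^{[u_j]}$. The measures $z(u_j)G_j$ increase to $F$. Consequently

$$G_{j+1}=(1-\pi_j)G_j+\pi_jR_j$$

for some probability laws $R_j$, where $\pi_j:=1-z(u_j)/z(u_{j+1})\le2^{-j}$.

Let $X^{(1)}$ be iid with law $G_1$. Suppose that a finitely dependent stationary sequence $X^{(j)}$ with marginal $G_j$ has been constructed. Choose $n_j>n_{j-1}$ such that

$$P\big\{|\gamma^*_{n_j}(X^{(j)})-\gamma'|>1/j\big\}\le2^{-j}.$$

Independently of everything else, take iid variables $Z_i^{(j)}$ with law $R_j$ and iid Bernoulli variables $\xi^{(j)}_s$ with $P\{\xi_s^{(j)}=0\}^{n_j}=1-\pi_j$. Set

$$X_i^{(j+1)}:=\begin{cases}X_i^{(j)}&\text{if }\xi_s^{(j)}=0\text{ for all }i-n_j<s\le i,\\ Z_i^{(j)}&\text{otherwise.}\end{cases}$$

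This sequence is stationary and finitely dependent, with marginal $G_{j+1}$. It agrees with $X^{(j)}$ at all times $1,\dots,n_j$ with probability at least $(1-\pi_j)^2$.

By the Borel–Cantelli lemma, each $X_i^{(j)}$ is eventually constant in $j$. The limit $X$ is stationary with marginal $F$. The same lemma shows that, almost surely and for all large $j$, the sequences $X$ and $X^{(j)}$ agree at times $1,\dots,n_j$ and $|\gamma^*_{n_j}(X)-\gamma'|\le1/j$.

Finally, let $m\ge1$ and replace every $\xi_s^{(j)}$ with $s\le0$ by $0$. The resulting modification of $(X_i)_{i\ge m}$ is independent of $(X_i)_{i\le0}$. It differs from the original with probability at most $\sum_{j:n_j>m}\pi_j$, which tends to $0$ as $m\to\infty$. Hence $X$ is $\beta$-mixing, and in particular ergodic. □

*Proof of Corollary 2.* Suppose that $\omega(t)\to0$. Let $G_j\to F$ weakly within $\mathcal F_\omega$, and assume that $\gamma_*:=\liminf\gamma(G_j)$ is finite. Quantile functions converge at continuity points. If $t$ and $tx$ are continuity points of $U$, we therefore have $U(tx)/U(t)\le x^{\gamma_*+\omega(t)}$. Letting $x\to\infty$ and then $t\to\infty$ gives $\gamma(F)\le\gamma_*$. So Theorem 4(i) applies.

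Suppose instead that $\inf\omega>0$. Let $F$ have $U(t)=t$, and take $\gamma'\in(0,1)$ with $1-\gamma'\le\inf\omega$. Under $F^{[u]}$, the density $f$ of $\log X$ satisfies $f(y+s)\le e^{-s}f(y)$ for $y,s\ge0$. Its hazard rate is thus at least 1, and the function $U$ belonging to $F^{[u]}$ satisfies

$$U(tx)/U(t)\le x\le x^{\gamma'+\omega(t)}.$$

Hence $F$ and all the $F^{[u]}$ lie in $\mathcal F_\omega$, and Theorem 4(ii) excludes a consistent estimator. □

## 4. Concluding Remark

The minimax upper bound is proved for the plot of $Q_{k,n}$. For the Hill plot itself we have Theorem 1 and Corollary 1, but we do not claim that it attains $\psi_n$ for every envelope. Theorems 1 and 2 leave open the case $\rho=0$ and the construction of confidence intervals. The choice of $\epsilon$ and $w_n$ at realistic sample sizes needs a numerical study.
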